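# Approximation Thresholds for Stackelberg Matroid Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg matroid pricing problem, a *leader* prices $n$ items that compete with items of fixed cost, and each *follower* buys a minimum weight basis of his matroid. We determine how well the leader's optimal revenue can be approximated.

For one follower, we show that approximation within $(1-\varepsilon)\ln n$ is NP-hard, even for transversal matroids. Under randomized reductions, the same holds for linear matroids over any fixed finite field. This matches the guarantee of charging a single price, including the leading constant.

For multiple followers, we classify all minor-closed classes of matroids. With unlimited supply, there is a constant-factor approximation if the class misses some matroid of rank one. Otherwise, the logarithmic guarantee of a single price is optimal unless P = NP. With limited supply and cooperating followers, there is a PTAS if the class misses some matroid consisting of three parallel elements and loops. Otherwise, the threshold is $\ln n$ unless P = NP.

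Under the same assumption, the threshold with limited supply is $\ln n$ for two cooperating followers with partition matroids, and for arbitrarily many followers who arrive in a fixed order.

**Keywords:** Algorithmic pricing · Stackelberg games · Matroid minors · Hardness of approximation

## 1 Introduction

We consider a seller, the *leader*, who owns some of the items on a market. The remaining items are offered by competitors at known costs. After the leader announces her prices, each *follower* buys a cheapest subset that meets his requirements. The leader wants to earn as much as possible. The model goes back to the work of Labbé et al. [14] on road tolls.

The followers are particularly simple if their feasible subsets are the bases of a matroid, since they just run the greedy algorithm. Still, Cardinal et al. [8] showed that the leader's problem is APX-hard for one follower with a graphic matroid. They also showed that, for any matroid, the best *single price* is a $(1+\ln n)$-approximation, where $n$ is the number of the leader's items.

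Böhnlein and Schaudt [5] investigated how the complexity depends on the matroid. They gave polynomial time algorithms for one follower with a laminar matroid and for multiple followers with uniform matroids. For multiple followers with partition matroids, they proved NP-hardness. Their results assume unlimited supply, and they proposed limited supply as the next case to study.

This leaves three questions. Can the single price be beaten for general matroids? Which classes of matroids remain manageable with multiple followers? And what changes if supply is limited?

**Our Results.** We answer these questions in terms of approximability.

First, we consider one follower who has to staff a set of jobs, i.e., who buys a basis of a *transversal* matroid. We show that approximation within $(1-\varepsilon)\ln n$ is NP-hard. The guarantees of [8] in terms of the number and the range of the costs turn out to be optimal as well. A randomized reduction carries the bound $(1-\varepsilon)\ln n$ over to *linear* matroids over any fixed finite field.

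Second, we consider multiple followers whose matroids come from a minor-closed class. No representability is assumed. Let $R_{a,b}$ be the matroid that consists of $a\ge 1$ parallel elements and $b$ loops. A follower with this matroid wants one out of $a$ items and has no use for the other $b$. We show that these matroids are the only obstacle. With unlimited supply, excluding $R_{t,t}$ as a minor yields an $84t$-approximation. If no $R_{t,t}$ is excluded, the guarantee of the single price is optimal unless P = NP.

Third, we assume that each item can be sold only once. For followers who minimize their total expenses together, we obtain another dichotomy. There is a PTAS if some $R_{3,b}$ is excluded, and otherwise approximation within $(1-\varepsilon)\ln n$ is NP-hard. Thus, for followers who choose among three items, limiting the supply raises the ratio from a constant to $\ln n$. The same jump occurs for just two followers with partition matroids. We also determine the threshold when arbitrarily many followers arrive in a fixed order, the model suggested in [5].

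**Table 1.** Summary of the results. The class $\mathcal M$ is minor-closed, and $d$ is the followers' total demand for the leader's items (see Sect. 2). The lower bounds assume P ≠ NP, except for (∗), which assumes NP ⊄ BPP. The ratios $1+\ln n$ and $1+\ln d$ come from the known single price algorithm.

| Setting | Matroids | Upper bound | Lower bound |
|---|---|---|---|
| One follower | transversal | $1+\ln n$ | $(1-\varepsilon)\ln n$ |
| | linear over $\mathrm{GF}(q)$ | $1+\ln n$ | $(1-\varepsilon)\ln n$ (∗) |
| Unlimited supply | $\mathcal M$ misses $R_{t,t}$ | $84t$ | |
| | $\mathcal M$ contains all $R_{t,t}$ | $1+\ln d$ | $(1-\varepsilon)\ln d$ |
| Limited, cooperating | $\mathcal M$ misses some $R_{3,b}$ | PTAS | |
| | $\mathcal M$ contains all $R_{3,b}$ | $1+\ln n$ | $(1-\varepsilon)\ln n$ |
| | two partition matroids | $1+\ln n$ | $(1-\varepsilon)\ln n$ |
| Limited, fixed order | arbitrary, or of rank one | $(1+\varepsilon)(1+\ln n)$ | $(1-\varepsilon)\ln n$ |

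The paper is organized as follows. Section 2 defines the models. Sections 3 and 4 treat transversal and linear matroids. Sections 5 and 6 contain the results on unlimited and limited supply, and Sect. 7 lists open problems.

**Related Work.** Logarithmic guarantees for the single price in general Stackelberg pricing are due to Briest et al. [7] and Balcan et al. [2]. They were extended by Böhnlein et al. [4] and related to assortment optimization by Berbeglia and Joret [3]. Grüne et al. [13] prove $\Sigma_2^p$-completeness for many NP-hard follower problems. For one follower with a matroid, the strongest published lower bound we know of is the APX-hardness from [8].

Followers of rank one with unlimited supply form the unit-demand pricing problem with uniform budgets. Its hardness was studied by Briest [6] and by Chalermsook et al. [9, 10], who obtained almost logarithmic lower bounds under assumptions stronger than P ≠ NP. From these works we take the idea of combining an independent set type problem with many budget levels. Our reduction also covers that problem, but the main point of Sect. 5 is the algorithm for all remaining classes.

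We start from the label cover theorem of Dinur and Steurer [11] and use a covering gadget in the spirit of Feige [12]. The algorithm of Sect. 5 combines the sampling technique of Balcan and Blum [1] with dynamic programming along a fixed order of prices, as in [5] and Rusmevichientong et al. [16].

## 2 Preliminaries

**Matroids.** We use standard terminology (cf. [15]). The rank function of $M_i$ is $r_i$. The *nullity* of a set $X$ is $|X|-r(X)$. It does not decrease if $X$ is enlarged or if other elements are contracted. If $X$ does not span $e$, then some hyperplane contains $X$ and avoids $e$. The complements of the hyperplanes are the *cocircuits*.

**Observation 1.** *If $M$ has a hyperplane of nullity at least $b$ whose complement has at least $a$ elements, then $R_{a,b}$ is a minor of $M$.*

To see this, contract a basis of the hyperplane and delete the surplus elements.

A set is independent in the *union* of $M_1,\dots,M_\ell$ if it can be partitioned into sets $I_1,\dots,I_\ell$ with $I_i$ independent in $M_i$. The union is a matroid with rank function

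$$r(X)=\min_{A\subseteq X}\Big(|X\setminus A|+\sum_i r_i(A)\Big).\tag{1}$$

A largest independent subset of $X$ and its partition can be computed in polynomial time (cf. [17, Chap. 42]).

**Stackelberg Pricing Problems.** We follow the notation of [5]. The ground set $E=E_f\,\dot\cup\,E_p$ consists of the *fixed-cost* items $E_f$ and the $n$ *priceable* items $E_p$. The weight of an item is its cost or its price. An item of price $\infty$ is *withdrawn*. Each follower buys a minimum weight basis greedily and prefers priceable items in case of a tie. Unless stated otherwise, supply is unlimited.

> STACKELBERG MATROID
>
> **Input:** A set $E=E_f\,\dot\cup\,E_p$, costs $c:E_f\to\mathbb Q_{\ge0}$, and matroids $M_1,\dots,M_\ell$ on $E$, each spanned by $E_f$.
>
> **Objective:** Find $p:E_p\to\mathbb Q_{\ge0}\cup\{\infty\}$ that maximizes the total amount $\operatorname{rev}(p)$ paid for priceable items.

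The optimal revenue is $\operatorname{rev}^*$. Our algorithms need only independence oracles, while our reductions produce explicit matroids.

Let $\mathcal P$ be the set of costs and $\mathcal P_\infty=\mathcal P\cup\{\infty\}$. For a number $\theta$, let $E_f^{<\theta}$ be the set of fixed-cost items that cost less than $\theta$, and let

$$M_i^\theta=(M_i/E_f^{<\theta})\,|\,E_p .$$

Given $p$, we sort the priceable items non-decreasingly by price as $h_1,\dots,h_n$ and write $p_y=p(h_y)$. The greedy rule gives the following.

**Observation 2.** *Follower $i$ buys $h_y$ if and only if $\{h_1,\dots,h_{y-1}\}$ does not span $h_y$ in $M_i^{p_y}$. Hence, the number of items he buys at price $\theta$ is the rank of $\{e:p(e)\le\theta\}$ minus the rank of $\{e:p(e)<\theta\}$ in $M_i^\theta$.*

In particular, ties among priceable items do not affect the revenue. Rounding all prices up to $\mathcal P_\infty$ preserves the order of the items. So some optimal price function takes values in $\mathcal P_\infty$ (see [5, 8]).

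**Theorem 2.1 (Cardinal et al. [8]).** *For one follower, the best single price is a $\min\{k,\,1+\ln n,\,1+\ln W\}$-approximation. Here, $k=|\mathcal P|$, and $W$ is the ratio between the largest and the smallest positive cost.*

For multiple followers, let $d=\sum_i r_i(E_p)$ be the *total demand*. We recall the standard argument (cf. [7, 8]).

**Lemma 2.1.** *The best single price is a $(1+\ln d)$-approximation.*

*Proof.* Let $D(\theta)$ be the sum of the ranks of the matroids $M_i^\theta$. Any price function makes at most $D(\theta)$ sales at prices $\theta$ or higher, and the single price $\theta$ makes exactly $D(\theta)$ sales. Thus, the $y$-th most expensive sale yields at most $\max_\theta\theta D(\theta)/y$. There are at most $d$ sales. $\square$

**Limited Supply.** If each item exists only once, the followers have to coordinate. We consider two models.

*Cooperating* followers buy pairwise disjoint bases of minimum total weight. We assume that $E_f$ contains pairwise disjoint bases. Then the followers act as one follower whose matroid is the union of $M_1,\dots,M_\ell$, and Theorem 2.1 applies.

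In the *fixed order* model, the followers arrive in the order $1,\dots,\ell$, and each runs the greedy algorithm on the items that are left. Ties are broken by a common order in which the priceable items come first. We assume that every follower obtains a basis if all priceable items are withdrawn.

## 3 Transversal Matroid

A *job market* $G$ is a bipartite graph between items and *jobs*. Each job $g$ has a private fixed-cost item $f_g$ of cost $c(g)>0$, and all other items are priceable. The transversal matroid $M[G]$ consists of the sets of items that can be matched to distinct jobs. Let $M_g$ be the rank-one matroid whose non-loops are the neighbors of $g$. We analyze three scenarios at once.

- (S1) There is one follower, with matroid $M[G]$.
- (S2) Each job $g$ is a follower with matroid $M_g$, and supply is unlimited.
- (S3) The followers of (S2) face limited supply and arrive in order of non-increasing $c(g)$.

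In each scenario, every job is *served* by one adjacent item. In (S1), we fix a matching of the purchased basis for this purpose.

**Conflict Systems.** Our reduction passes through the following problem.

**Definition 3.1.** A *conflict system* consists of a set $T$ of *types*, a set $\Sigma$ of *labels*, and a set $B(\tau,a)\subseteq T$ of *blocked* types for each $\tau\in T$ and $a\in\Sigma$. A set $S\subseteq T$ is *clean* if there are labels $a_\tau$ such that $B(\tau,a_\tau)\cap S=\emptyset$ for all $\tau\in S$. We write $\alpha$ for the maximum of $|S|/|T|$ over all clean sets.

An instance of LABEL COVER is a bipartite multigraph $(U,V,Q)$ with a label set $\Sigma$ and a partial map $\pi_x:\Sigma\to\Sigma$ for each edge $x\in Q$. A labeling of the vertices satisfies $x=uv$ if $\pi_x$ maps the label of $u\in U$ to the label of $v\in V$. The *value* is the largest fraction of edges satisfied by one labeling.

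**Theorem 3.1 (Dinur and Steurer [11, Corollary 1.4]).** *For every constant $C>0$, it is NP-hard to decide whether a LABEL COVER instance of size $N_0$ with at most $N_0$ labels has value $1$ or value at most $(\log N_0)^{-C}$.*

**Lemma 3.1.** *Let $0<\eta<1$ be fixed. Given $N$ in unary and a conflict system with $|T|,|\Sigma|\le N$, it is NP-hard to decide whether $\alpha\ge1-\eta$ or $\alpha\le1/\ln^2N$.*

*Proof.* We apply Theorem 3.1 with $C=7$ and may assume that $N_0$ is large. Choose a prime $P$ with $N_0\le P\le2N_0$, and regard $\Sigma$ as a subset of $\{0,\dots,P-1\}$. Let $\mathcal F$ be the list of the $P^2$ sets

$$\{b\in\Sigma:(\beta b+\beta')\bmod P<\lceil\eta P/2\rceil\},\qquad 0\le\beta,\beta'<P .$$

For a random $F\in\mathcal F$, the events $b\in F$ are pairwise independent, and each has probability between $\eta/2$ and $\eta$. By Chebyshev's inequality, every nonempty $\Lambda\subseteq\Sigma$ satisfies

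$$\Pr[F\cap\Lambda=\emptyset]\le\frac{2}{\eta|\Lambda|}.\tag{2}$$

Let $T=Q\times\mathcal F$ and $N=4N_0^3$. Consider a type $\tau=(uv,F)$ and a label $a$. If $\pi_x(a)$ is undefined for some edge $x$ at $u$, let $B(\tau,a)=T$. Otherwise, $B(\tau,a)$ consists of the types $(u'v',F')$ such that $\pi_x(a)\in F'$ for some edge $x$ between $u$ and $v'$.

First, assume that labels $a_u$ and $b_v$ satisfy all edges. Let $S=\{(uv,F):b_v\notin F\}$, and give $(uv,F)$ the label $a_u$. Every blocked type $(u'v',F')$ has $b_{v'}\in F'$. Hence, $S$ is clean and $\alpha\ge1-\eta$.

Now, assume that the value is at most $s=(\log N_0)^{-7}$, and let $S$ be clean. Call $u\in U$ *active* if $S$ contains a type whose edge is incident with $u$. For each active $u$, pick one such type and let $a_u$ be its label. For $v\in V$, let

$$\Lambda_v=\{\pi_x(a_u):x=uv\in Q,\ u\text{ active}\}.$$

If $(uv,F)\in S$, then $u$ is active and $F\cap\Lambda_v=\emptyset$.

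Let $z=(\log N_0)^3$. Labeling each $v$ with a random element of $\Lambda_v$ satisfies an edge $uv$ with $u$ active with probability $1/|\Lambda_v|$. So at most $zs|Q|$ edges $uv$ have $u$ active and $|\Lambda_v|\le z$. For each other edge, at most a fraction $2/(\eta z)$ of its types lies in $S$, by (2). Consequently, $|S|/|T|\le zs+2/(\eta z)\le1/\ln^2N$. $\square$

**From Conflicts to Prices.** Given a conflict system and a multiset $\Gamma$ of positive numbers, we construct a job market as follows:

- For each type $\tau$ and each member $\gamma$ of $\Gamma$, there is a job of type $\tau$ and cost $\gamma$. Jobs of equal type and cost form a *class*.
- For each job $g$ of type $\tau$ and each label $a$, there is a priceable item $(g,a)$. We say that it *blocks* the types in $B(\tau,a)$.
- Item $(g,a)$ is adjacent to all jobs in the class of $g$ and to all jobs of the types that it blocks.

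Thus, $n=|T||\Sigma||\Gamma|$. Counting with multiplicities, let

$$\sigma=\sum_{\gamma\in\Gamma}\gamma\qquad\text{and}\qquad\mu=\max_\theta\ \theta\cdot|\{\gamma\in\Gamma:\gamma\ge\theta\}| .$$

The jobs of one type yield $\sigma$ if each pays its own cost, and at most $\mu$ if they all face the same price. The next lemma says that $\alpha$ measures how far the leader can discriminate between them.

**Lemma 3.2.** *In each of the scenarios (S1)–(S3), we have $\alpha\sigma|T|\le\operatorname{rev}^*\le(\mu+\alpha\sigma)|T|$.*

*Proof.* For the lower bound, take a largest clean set $S$ with labels $a_\tau$. For each job $g$ of a type $\tau\in S$, offer $(g,a_\tau)$ at price $c(g)$. Withdraw all other priceable items.

Consider a class $K$ with type in $S$ and cost $\gamma$. Since $S$ is clean, the only offered priceable items adjacent to $K$ are its own $|K|$ items. In (S2), each job of $K$ buys one of them. In (S1) and (S3), all of them are sold. Otherwise, a job of $K$ would be served by its fixed-cost item while an adjacent priceable item of equal weight remains unsold. In all cases, these items yield at least $\gamma|K|$, which sums to $\alpha\sigma|T|$.

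For the upper bound, fix any price function. If a job $g$ is served by a priceable item $e$, then

- (P1) $p(e)\le c(g)$, and
- (P2) every job $g'$ adjacent to $e$ with $c(g')>c(g)$ pays the leader at most $c(g)$.

Property (P1) holds because $f_g$ could replace $e$. In (S2) and (S3), item $e$ is available to $g'$, which gives (P2). In (S1), suppose that $g'$ is served by a priceable item $e'$. Serving $g'$ by $e$ and $g$ by $f_g$ exchanges $e'$ for $f_g$ in the basis. Hence, $p(e')\le c(g)$.

For a type $\tau$, let $\theta_\tau$ be the smallest cost of a job served by an item that blocks $\tau$. Let $\theta_\tau=\infty$ if there is no such job. By (P1) and (P2), each job of type $\tau$ and cost at least $\theta_\tau$ pays the leader at most $\theta_\tau$. These jobs yield at most $\mu$ per type.

It remains to count the jobs of type $\tau$ and cost below $\theta_\tau$. If such a job is served by a priceable item, then this item does not block $\tau$. So the item belongs to the job's own class.

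For a cost $\gamma$, let $S_\gamma$ be the set of types $\tau$ such that $\gamma<\theta_\tau$ and some job of type $\tau$ and cost $\gamma$ is served by a priceable item. Let $a_\tau$ be the label of one such item. Every $\tau'\in B(\tau,a_\tau)$ has $\theta_{\tau'}\le\gamma$ and is therefore not in $S_\gamma$. It follows that $S_\gamma$ is clean, so $|S_\gamma|\le\alpha|T|$. By (P1), the remaining jobs yield at most $\alpha\sigma|T|$. $\square$

**Theorem 3.2.** *In each of the scenarios (S1)–(S3), and for every sufficiently small $\varepsilon>0$, it is NP-hard to approximate the optimal revenue within*

1. *$(1-\varepsilon)\ln n$,*
2. *$k-\varepsilon$ on instances with $k$ distinct costs, for every fixed $k\ge2$,*
3. *$1+\ln W-\varepsilon$ on instances with cost ratio at most $W$, for every fixed $W>1$.*

*Proof.* We combine Lemmas 3.1 and 3.2. In the two cases of Lemma 3.1, $\operatorname{rev}^*/|T|$ is at least $(1-\eta)\sigma$ or at most $\mu+\sigma/\ln^2N$, respectively.

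For the first bound, let $\Gamma=\{1,1/2,\dots,1/N^C\}$ for a constant integer $C$. Then $\mu=1$, $n\le N^{C+2}$, and $C\ln N\le\sigma\le1+C\ln N$. The gap is at least $(1-o(1))(1-\eta)\frac{C}{C+2}\ln n$. We choose $\eta$ small and $C$ large.

For a fixed $\Gamma$, the gap tends to $(1-\eta)\sigma/\mu$. Let $z$ be a large integer. For the second bound, take $z^j$ copies of $z^{-j}$ for $j=1,\dots,k$. Then $\sigma=k$ and $\mu\le z/(z-1)$. For the third bound, take $z$ copies of $1/z$ and one copy of $1/s$ for each integer $z<s\le Wz$. Then $\mu=1$, and $\sigma$ tends to $1+\ln W$ as $z$ grows. $\square$

It follows that all three guarantees of Theorem 2.1 are optimal for transversal matroids, unless P = NP.

## 4 Linear Matroid

Fix a prime power $q$. The matroid $M[G]$ need not be representable over $\mathrm{GF}(q)$. We show that a random matrix imitates it well enough for every price function simultaneously.

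Let $A$ be a matrix with a row for each job and a column for each priceable item. The entries at edges of $G$ are independent and uniform in $\mathrm{GF}(q)$, and all other entries are zero. Let $M[A]$ be the column matroid of $[I\mid A]$, where the unit vector of row $g$ represents $f_g$.

For a set $Y$ of jobs and $X\subseteq E_p$, let $\nu(Y,X)$ be the size of a largest matching between them. We put two items $(g,a)$ and $(g',a)$ in the same class if $g$ and $g'$ are in the same class. Between a class of jobs and a class of items, either all edges are present or none is. Let $\kappa$ be the number of such pairs of classes.

**Lemma 4.1.** *Let $Y$ be a nonempty set of jobs and $z=\lceil\sqrt{3|Y|\log_2(n+1)}\,\rceil$. With probability at least $1-4\kappa(n+1)^{-2|Y|}$, all $X\subseteq E_p$ satisfy*

$$\nu(Y,X)-\kappa z\le\operatorname{rank}A[Y,X]\le\nu(Y,X).$$

*Proof.* The upper bound holds since a nonzero determinant has a nonzero term.

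Fix a matching between $Y$ and $E_p$, and group its edges by the classes of their ends. The submatrix on the matched rows and columns has at most $\kappa$ square diagonal blocks, one per group. Each block is uniformly random and independent of all other entries.

We add the groups one at a time. Let $D$ be the next block, of size $w\times w$, and condition on all entries outside $D$. Let $A_0$ be a largest nonsingular submatrix within the previous groups. Bordering it with the new rows and columns gives

$$\operatorname{rank}\begin{pmatrix}A_0&A_1\\A_2&D\end{pmatrix}=\operatorname{rank}A_0+\operatorname{rank}(D-A_2A_0^{-1}A_1).$$

The last matrix is uniformly random. It vanishes on a given subspace of dimension $z$ with probability $q^{-zw}$, and there are at most $4q^{z(w-z)}$ such subspaces. Hence, the rank grows by more than $w-z$, except with probability at most $4q^{-z^2}\le4(n+1)^{-3|Y|}$.

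There are at most $(n+1)^{|Y|}$ matchings. A union bound over all matchings and groups completes the proof. $\square$

**Theorem 4.1.** *For every prime power $q$ and every $\varepsilon>0$, STACKELBERG MATROID with one follower, whose matroid is given by a matrix over $\mathrm{GF}(q)$, has no polynomial time $(1-\varepsilon)\ln n$-approximation unless NP ⊆ BPP.*

*Proof.* Take a conflict system from Lemma 3.1 with $N$ large. Round each of $1,1/2,\dots,1/N^C$ down to an integer power of $1+\eta$, and put $L=N^{14}$ copies of each result into $\Gamma$. Then

$$\mu\le L,\qquad\frac{LC\ln N}{1+\eta}\le\sigma\le L(1+C\ln N),\qquad n\le N^{C+16}.$$

There are $O(\log N)\le N$ distinct costs, so $\kappa\le N^5$.

For $\theta\in\mathcal P$, let $Y_\theta$ be the set of jobs of cost at least $\theta$. We have $|Y_\theta|\ge L$ and $\theta|Y_\theta|\le L|T|$. With probability $1-o(1)$, the conclusion of Lemma 4.1 holds for all sets $Y_\theta$. Let $z_\theta$ be the corresponding values of $z$.

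The rank of $X\subseteq E_p$ is $\nu(Y_\theta,X)$ in $M[G]^\theta$ and $\operatorname{rank}A[Y_\theta,X]$ in $M[A]^\theta$. By Observation 2, for any prices in $\mathcal P_\infty$, the revenues in $M[G]$ and $M[A]$ differ by at most

$$\sum_{\theta\in\mathcal P}\theta\kappa z_\theta\le\kappa L|T|\sum_{\theta\in\mathcal P}\frac{z_\theta}{|Y_\theta|}\le N^6L|T|\cdot O\Big(\sqrt{\tfrac{\log N}{L}}\Big)=o(L|T|).$$

By Lemma 3.2, the optimal revenue in $M[A]$ is at least $(1-o(1))\frac{1-\eta}{1+\eta}L|T|\,C\ln N$ in the first case of Lemma 3.1. It is at most $(1+o(1))L|T|$ in the second case. For small $\eta$ and large $C$, the gap exceeds $(1-\varepsilon)\ln n$. $\square$

## 5 Minor-Closed Classes

We turn to multiple followers with unlimited supply. Scenario (S2) shows that followers of rank one already make the problem as hard as possible. In this section, we fix $t\ge2$ and assume that no $M_i$ has $R_{t,t}$ as a minor. We describe two algorithms and show that one of them is always within a constant factor of the optimum.

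**Prices Along an Order.** The first algorithm works for arbitrary matroids.

**Lemma 5.1.** *Given an order $e_1,\dots,e_n$ of $E_p$, the best price function that is non-decreasing along this order can be computed in polynomial time.*

*Proof.* By Observation 2, the revenue $\varphi(y,\theta)$ from $e_y$ at price $\theta\in\mathcal P_\infty$ does not depend on the other prices. Let $\lambda(y,\theta)$ be the best revenue from the first $y$ items if $e_y$ has price $\theta$. Then $\lambda(y,\theta)=\varphi(y,\theta)+\max_{\theta'\le\theta}\lambda(y-1,\theta')$, where $\lambda(0,\cdot)=0$. $\square$

We fix an arbitrary *reference order*. We apply Lemma 5.1 to it and to every order obtained by moving a sequence of fewer than $8t$ items to the front. Let $\operatorname{ord}$ be the largest revenue found.

**Protected Items.** The second algorithm sells items that compete with only a few other priceable items.

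**Definition 5.1.** An item $e\in E_p$ is *protected* for follower $i$ at price $\theta$ if there is a set $D\subseteq E_p$ with $e\in D$ and $|D|<t$ such that $E_p\setminus D$ does not span $e$ in $M_i^\theta$. Let $Z_i^\theta$ be the set of these items, and let

$$\operatorname{loc}=\sum_{e\in E_p}\ \max_{\theta\in\mathcal P}\ \theta\cdot|\{i:e\in Z_i^\theta\}| .$$

The sets $Z_i^\theta$ can be computed by trying all $D$. Note that $Z_i^\theta\subseteq Z_i^{\theta'}$ for $\theta'\le\theta$.

**Lemma 5.2.** *Prices with revenue at least $\operatorname{loc}/(3t)$ can be computed in polynomial time.*

*Proof.* Let $\theta_e$ attain the maximum for $e$. Independently, offer each $e$ at price $\theta_e$ with probability $1/t$, and withdraw it otherwise. For each pair $(i,e)$ with $e\in Z_i^{\theta_e}$, fix a set $D$ as in Definition 5.1. If $e$ is the only offered item of $D$, then follower $i$ buys $e$. This event has probability at least $\frac1t(1-\frac1t)^{t-2}\ge\frac1{3t}$.

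These events alone contribute at least $\operatorname{loc}/(3t)$ in expectation. Their conditional probabilities are explicit, so the method of conditional expectations makes the algorithm deterministic. $\square$

**Combining the Algorithms.** The excluded minor forces the unprotected items to behave almost as in a uniform matroid.

**Lemma 5.3.** *Let $\rho$ be the rank of $E_p\setminus Z_i^\theta$ in $M_i^\theta$. A set $X\subseteq E_p$ has nullity less than $t$ in $M_i^\theta$ if*

1. *$X$ does not span some item $e\notin Z_i^\theta$, or*
2. *$|X|\le\rho$.*

*Proof.* In the first case, take a hyperplane of $M_i^\theta$ that contains $X$ and avoids $e$. Its complement has at least $t$ elements, since $e$ is unprotected. By Observation 1, its nullity is less than $t$. In the second case, either $X$ is independent, or its rank is less than $\rho$ and the first case applies. $\square$

The next lemma is the core of the analysis.

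**Lemma 5.4.** $\operatorname{rev}^*\le25\operatorname{loc}+(8t+1)\operatorname{ord}$.

*Proof.* Take optimal prices $p_1\le\dots\le p_n$ in $\mathcal P_\infty$, with items $h_1,\dots,h_n$. Call a sale of $h_y$ to follower $i$ protected if $h_y\in Z_i^{p_y}$. The protected sales yield at most $\operatorname{loc}$. The sales at positions $y<8t$ yield at most $\operatorname{ord}$, since they persist if all later items are withdrawn.

Consider a follower $i$ with an unprotected sale at a position $y\ge8t$, and let $y_i$ be the last such position. His sales that are not yet counted yield at most

$$G_i=\sum_{y=8t}^{y_i}p_y .$$

Write $\theta_i=p_{y_i}$ and $Z_i=Z_i^{\theta_i}$, and let $\rho_i$ be the rank of $E_p\setminus Z_i$ in $M_i^{\theta_i}$. We distinguish two kinds of followers.

*Followers with $\rho_i\ge y_i/8$.* Cut the reference order into consecutive blocks of $t$ items, and choose $s\in\{0,\dots,8t-1\}$ uniformly at random. For each $a\ge1$ with $8ta+s\le n$, give all items of the $a$-th block the price $p_{8ta+s}$. Withdraw the remaining items. These prices are non-decreasing along the reference order.

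Suppose that $8ta+s\le y_i$. Then the first $a$ blocks contain $at\le\rho_i$ items. By Lemma 5.3, they have nullity less than $t$ in $M_i^{\theta_i}$. The same holds in $M_i^\theta$ for $\theta=p_{8ta+s}\le\theta_i$, where fewer items are contracted. So some item of the $a$-th block is not spanned by its predecessors, and follower $i$ buys it.

Thus, follower $i$ pays at least $G_i/(8t)$ in expectation. The values $G_i$ of these followers sum to at most $8t\cdot\operatorname{ord}$.

*Followers with $\rho_i<y_i/8$.* In $M_i^{\theta_i}$, the unprotected item $h_{y_i}$ is not spanned by its predecessors. By Lemma 5.3, the set $\{h_1,\dots,h_{y_i}\}$ has nullity less than $t$. Hence, fewer than $\rho_i+t\le y_i/4$ of its items lie outside $Z_i$.

In the definition of $\operatorname{loc}$, we bound the maximum for $h_x$ from below by the average over the $3x$ prices $p_x,\dots,p_{4x-1}$. This gives

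$$\operatorname{loc}\ \ge\ \sum_i\ \sum_{y:\,p_y<\infty}p_y\sum_{\substack{y/4<x\le y\\ h_x\in Z_i^{p_y}}}\frac1{3x}.\tag{3}$$

Let $y_i/2\le y\le y_i$. At least $3y/4$ integers $x$ satisfy $y/4<x\le y$, and at most $y_i/4\le y/2$ of them have $h_x\notin Z_i$. Since $Z_i\subseteq Z_i^{p_y}$, the innermost sum in (3) is at least $\frac y4\cdot\frac1{3y}=\frac1{12}$.

As the prices are non-decreasing, the positions $y_i/2\le y\le y_i$ carry at least half of $p_1+\dots+p_{y_i}$. So follower $i$ contributes at least $G_i/24$ to (3). The values $G_i$ of these followers sum to at most $24\operatorname{loc}$.

Adding the four bounds proves the lemma. $\square$

**Theorem 5.1.** *Let $\mathcal M$ be a minor-closed class, and consider STACKELBERG MATROID with unlimited supply and arbitrarily many followers from $\mathcal M$.*

1. *If $R_{t,t}\notin\mathcal M$ for some $t\ge2$, there is a polynomial time $84t$-approximation.*
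2. *Otherwise, there is a polynomial time $(1+\ln d)$-approximation, and approximation within $(1-\varepsilon)\ln d$ is NP-hard for every $\varepsilon>0$.*

*Proof.* In the first case, we return the better of the two solutions. By Lemmas 5.2 and 5.4, the ratio is at most $75t+8t+1\le84t$. In the second case, $\mathcal M$ contains every matroid of rank one. We apply Lemma 2.1 and Theorem 3.2 in scenario (S2), where $d=|T||\Gamma|\le n$. $\square$

## 6 Limited Supply

**Cooperating Followers.** We first show that very simple followers can jointly simulate a job market.

**Lemma 6.1.** *For cooperating followers, approximation within $(1-\varepsilon)\ln n$ is NP-hard for every $\varepsilon>0$, in each of the following cases:*

1. *There are two followers, both with partition matroids.*
2. *Every follower has a matroid of rank one with at most three non-loops.*

*Proof.* Let $G$ be a job market with item set $E$. In both cases, we add a set $Z$ of *connectors* of cost zero. We arrange that, for $X\subseteq E$, the set $X\cup Z$ is independent in the union $M$ of the followers' matroids if and only if $X$ can be matched in $G$. Then $M/Z=M[G]$, so $M^\theta=M[G]^\theta$ for all $\theta>0$. Hence, the optimal revenues agree, and Theorem 3.2 applies.

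For the first case, we take a connector $z_{eg}$ for each edge $eg$ of $G$.

- For each $e\in E$, the first follower has a block consisting of $e$ and its connectors. Its capacity is the degree of $e$.
- For each job $g$, the second follower has a block of capacity one consisting of the connectors of $g$. He also has the block $E$ of capacity zero.

To partition $X\cup Z$, each $e\in X$ must pass a connector to the second follower, and these connectors must belong to distinct jobs. This is possible exactly if $X$ can be matched.

For the second case, let $e_1,\dots,e_s$ be the neighbors of a job $g$. We replace $g$ by $s$ followers and add private connectors $z_1,\dots,z_{s-1}$. The $j$-th follower wants one of $e_j,z_{j-1},z_j$, as far as these exist. If all connectors are assigned, exactly one of the $s$ followers remains free, and this can be any of them. So the group accepts one neighbor of $g$, as required.

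In both cases, the independent set $Z\cup\{f_g:g\text{ a job}\}$ has size equal to the sum of the followers' ranks. Thus, disjoint bases of fixed-cost items exist. $\square$

Compare the first case with unlimited supply. There, optimizing for the more profitable of the two followers with the algorithm of [5] is a 2-approximation.

We now show that the second case is the only source of hardness for a minor-closed class. Call a matroid *$b$-thin* if every hyperplane of nullity at least $b$ has a complement of size at most two. By Observation 1, a matroid with no $R_{3,b}$ minor is $b$-thin.

**Lemma 6.2.** *The union $M$ of $b$-thin matroids $M_1,\dots,M_\ell$ is $b$-thin.*

*Proof.* Let $H$ be a hyperplane of $M$ of nullity at least $b$, and let $A\subseteq H$ attain the minimum in (1). Then $|A|-\sum_ir_i(A)\ge b$. So $A$ has nullity at least $b$ in each $M_i$, and all cocircuits of $M_i/A$ have size at most two.

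Moreover, $r(H)\le|H\setminus A|+r(A)$ and $r(A)\le\sum_ir_i(A)$ imply $r(A)=\sum_ir_i(A)$. Hence, every partition of an $M$-basis of $A$ into independent sets gives each $M_i$ a basis of $A$. It follows that $M/A$ is the union of the matroids $M_i/A$.

A matroid whose cocircuits have size at most two is a direct sum of circuits and coloops. We describe it by a graph on the items, with a path for each circuit and a self-loop for each coloop. A set of items is independent exactly if its members can be assigned to distinct incident edges.

The union of such matroids is described in the same way by all these edges together. A component that is a tree forms a circuit, since any one vertex can be left unassigned. In every other component, all vertices can be assigned, so they are coloops. Thus, all cocircuits of $M/A$ have size at most two, and $E\setminus H$ is one of them. $\square$

**Lemma 6.3.** *For every fixed $b$, STACKELBERG MATROID with one follower whose matroid $M$ is $b$-thin has a PTAS.*

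*Proof.* Every cocircuit contains a fixed-cost item, since $E_f$ is spanning. For $e\in E_p$, let $v(e)$ be the largest cost of an item $f$ such that $\{e,f\}$ is a cocircuit, or zero if there is none. If $p(e)=v(e)>0$, then $e$ comes first in a cocircuit. So it is sold regardless of the other prices.

We return the best of the following price functions:

- (a) the function $v$;
- (b) for each $\theta\in\mathcal P$, the function $e\mapsto\max\{\theta,v(e)\}$;
- (c) for each $\theta\in\mathcal P$, each $F\subseteq E_p$ with $|F|<b/\varepsilon$, and each choice of prices from $\mathcal P$ on $F$, the extension that prices $e\notin F$ at $v(e)$ if $v(e)>\theta$ and withdraws it otherwise.

Let $p$ be optimal with values in $\mathcal P_\infty$. We may assume that all unsold priceable items are withdrawn. If every sold item has $p(e)\le v(e)$, then (a) is optimal.

Otherwise, let $e$ be a sold item with $p(e)>v(e)$ whose price $\theta$ is largest. Let $F$ and $F'$ be the sets of sold items of price at most $\theta$ and more than $\theta$, respectively. Each $e'\in F'$ has $v(e')\ge p(e')>\theta$. Hence,

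$$\operatorname{rev}^*\le\theta|F|+\sum_{e'\in F'}v(e').$$

If $|F|<b/\varepsilon$, one of the functions in (c) agrees with $p$ on $F$ and is optimal. So assume that $|F|\ge b/\varepsilon$.

Let $X=E_f^{<\theta}\cup F$. All items of price $\theta$ are sold, so $X\setminus\{e\}$ does not span $e$. Take a hyperplane that contains $X\setminus\{e\}$ and avoids $e$. Its complement contains $e$ and a fixed-cost item of cost at least $\theta>v(e)$. By the definition of $v$, the complement has at least three elements.

Thus, $X$ has nullity less than $b$ in $M$, and so does $F$ in $M^\theta$. The function in (b) for this $\theta$ therefore sells at least $|\{e'\in F:v(e')\le\theta\}|-b$ items at price $\theta$. It also sells every item with $v(e')>\theta$. Its revenue is at least

$$\theta(|F|-b)+\sum_{e'\in F'}v(e')\ \ge\ (1-\varepsilon)\operatorname{rev}^*.\qquad\square$$

Lemmas 6.1–6.3 and Theorem 2.1 give our second dichotomy.

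**Theorem 6.1.** *Let $\mathcal M$ be a minor-closed class, and consider STACKELBERG MATROID with limited supply and arbitrarily many cooperating followers from $\mathcal M$.*

1. *If $R_{3,b}\notin\mathcal M$ for some $b$, there is a PTAS.*
2. *Otherwise, there is a polynomial time $(1+\ln n)$-approximation, and approximation within $(1-\varepsilon)\ln n$ is NP-hard for every $\varepsilon>0$.*

**Followers in a Fixed Order.** Here, an early follower may take an item that the leader intended for a later one. Slightly different prices suffice to prevent this.

**Theorem 6.2.** *Let $\varepsilon>0$. STACKELBERG MATROID with limited supply and arbitrarily many followers in a fixed order has a polynomial time $(1+\varepsilon)(1+\ln n)$-approximation. Approximation within $(1-\varepsilon)\ln n$ is NP-hard, even if all matroids have rank one.*

*Proof.* The hardness is scenario (S3) of Theorem 3.2.

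For the algorithm, suppose that only the items of a set $X$ are on the market. Let $X_i$ be the set of those left when follower $i$ arrives. An item of $X_i$ lies in $X_{i+1}$ if and only if its predecessors in $X_i$ span it in $M_i$. By induction, $X\subseteq X'$ implies $X_i\subseteq X_i'$ for all $i$. In particular, every follower obtains a basis under any prices.

Let $A_i^\theta$ be the set $X_i$ for $X=E_f^{<\theta}$. Let $D(\theta)$ be the largest total size of disjoint sets $I_1,\dots,I_\ell\subseteq E_p$ such that $I_i$ is independent in $M_i/A_i^\theta$. Under any prices, follower $i$ sees all of $A_i^\theta$ before any item of price $\theta$ or higher. So at most $D(\theta)$ items are sold at such prices.

The value $D(\theta)$ does not change if $\theta$ is rounded up to the next cost, and it is zero above the largest cost. As in Lemma 2.1, we obtain

$$\operatorname{rev}^*\le(1+\ln n)\max_{\theta\in\mathcal P}\theta D(\theta).$$

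We compute a maximizing $\theta$ and corresponding sets $I_i$ by matroid union. We may assume that $\theta>0$. As long as possible, we move an item to a set of smaller index that stays independent. This takes at most $n\ell$ moves. Afterwards, $I_i$ spans $I_{i+1}\cup\dots\cup I_\ell$ in $M_i/A_i^\theta$.

Choose $\theta/(1+\varepsilon)\le\theta_1<\dots<\theta_\ell\le\theta$ such that $\theta_1$ exceeds every cost below $\theta$. Offer $I_i$ at price $\theta_i$, and withdraw all other priceable items. By induction on $i$, follower $i$ first sees $A_i^\theta$, then buys all of $I_i$, and then rejects $I_{i+1},\dots,I_\ell$. The revenue is at least $\theta D(\theta)/(1+\varepsilon)$. $\square$

## 7 Conclusion and Future Work

We showed that a greedy follower is enough to make the guarantee of the single price optimal, unless P = NP. For multiple followers, the rank-one members of a minor-closed class decide whether a constant ratio is possible. This holds both with unlimited supply and for cooperating followers with limited supply, but the two boundaries differ.

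The corresponding classification for one follower remains open. Our reductions do not produce graphic matroids, so they do not settle the spanning tree game of [8]. It would also be interesting to derandomize Theorem 4.1.

For the fixed order model, we determined the threshold in general but did not classify the minor-closed classes. Our lower bound uses many followers, and we do not know whether a constant number suffices.
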